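\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,cite}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\tH}{\tilde{\mathcal{H}}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\normed}[1]{\lVert #1\rVert}
\DeclareMathOperator{\osc}{osc}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Sharp Transferability of Nonlinear Hypergraph Diffusion via Ordered Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the size of the hyperedges affects the transferability of nonlinear hypergraph diffusion. Suppose that the energies of two hypergraphs agree within a factor $1\pm\epsilon$, and that both diffuse the same bounded signal for unit time. Convexity bounds the root-mean-square difference of the outputs by $O(\sqrt\epsilon)$. We show that the true worst case is $\Theta(\epsilon^{2/3})$, and that it falls to $\Theta_r(\epsilon\log^{r-2}(1/\epsilon))$ when hyperedges have at most $r$ nodes. Thus each node added to an ordinary edge costs exactly one logarithm. For growing $r$, the error is $\epsilon^{1-o(1)}$ if and only if $r=o(\log(1/\epsilon))$. These bounds involve neither the number of nodes nor a spectral gap. They also hold for resolvents, and the upper bounds extend to neural networks built from either filter. The proofs relate transferability to searching an ordered list with bounded polynomials. As a by-product, we show that ordered search on $N$ items has approximate degree $\Theta(\log N)$, closing a gap left by Bun and Voronova.
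\end{abstract}

\section{Introduction}

The energy of a signal on a hypergraph adds up, over the hyperedges, the squared difference between the largest and smallest values of the signal. Its gradient is a nonlinear Laplacian \cite{louis,chan}, which underlies hypergraph heat diffusion, personalized PageRank \cite{takai,ameranis}, and some neural architectures \cite{yadati}. The energy also gives the standard way to compare hypergraphs. Two of them are spectrally similar when their energies agree within a factor $1\pm\epsilon$, and this is the guarantee that hypergraph sparsifiers provide \cite{soma,lee,jls}.

Hayhoe, Riess, Preciado and Ribeiro \cite{hayhoe} proposed spectral similarity as a certificate of \emph{transferability}: a filter should give nearly the same output on two similar domains. The bounds they state are linear in $\epsilon$ to first order, and concern linear shift operators of graphs derived from a hypergraph, such as its clique expansion. However, the process that motivates their architecture and generates their data is the nonlinear diffusion. This suggests a question. \emph{Does the nonlinear diffusion itself transfer at a linear rate between spectrally similar hypergraphs, and if not, what do larger hyperedges cost?}

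For graphs, the Laplacian is recovered from the energy by polarization, so close energies have close gradients. This identity fails for hyperedges with three nodes. What remains is the square-root stability of strongly convex minimization \cite{attouch} and of convex gradient flows \cite{brezis}, which gives an error $O(\sqrt\epsilon)$ for hyperedges of any size. We know of no better bound in the literature. Recent results treat polynomial filters on sparsified graphs \cite{krishnagopal}, or hypergraph diffusions whose incidence-based gradient matrices are close \cite{zhou}. The latter hypothesis does not follow from spectral similarity, which allows most hyperedges to be deleted.

We answer the question for signals with bounded entries, with matching upper and lower bounds. The linear rate fails already for hyperedges with three nodes, but the square-root rate is never attained. The reason is that a node feels a hyperedge only if it is the highest or lowest node in it. One node sits at the opposite extreme, and the other $r-2$ act as comparison queries that locate the given node in the sorted signal. A perturbation can be large only to the extent that these queries solve an ordered search problem. We prove a sharp inequality for that problem, and we show how to turn search procedures into pairs of hypergraphs.

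\section{Preliminaries}

\subsection{Hypergraph diffusion}

A hypergraph $\cH$ on a finite node set $\cV$ assigns a weight $w_e\ge0$ to each $e\subseteq\cV$ with $|e|\ge2$. Its \emph{rank} is the largest size of a hyperedge of positive weight. Its \emph{energy} is
\[
Q(x)\coloneqq\sum_e w_e\osc_e(x)^2,\quad
\osc_e(x)\coloneqq\max_{i\in e}x_i-\min_{i\in e}x_i .
\]
The nodes carry masses $m_i>0$ such that
\begin{equation}\label{eq:mass}
\sum_i m_i=1,\qquad d_i\coloneqq\sum_{e\ni i}w_e\le m_i .
\end{equation}
After scaling, this covers normalization by the degrees and normalization by the maximum degree. We write $M=\operatorname{diag}(m_i)$ and $m(T)=\sum_{i\in T}m_i$. Errors are measured in the root-mean-square norm $\normed{x}^2=\sum_i m_ix_i^2$, whose dual is $\normed{\xi}_*^2=\sum_i\xi_i^2/m_i$. A signal is \emph{bounded} if it lies in $[-1,1]^\cV$.

\begin{definition}[Diffusion filters]
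The \emph{Laplacian} of $\cH$ is $\cL\coloneqq\frac12M^{-1}\partial Q$, where $\partial$ denotes the subdifferential. The \emph{heat filter} $\Phi_t(x)$ is the solution at time $t$ of $\dot u\in-\cL(u)$ with $u(0)=x$. The \emph{resolvent} is
\[
J_t(x)\coloneqq\arg\min_u\big\{\normed{u-x}^2+tQ(u)\big\}.
\]
\end{definition}

Both filters are well defined and nonexpansive in $\normed{\cdot}$, and $\Phi_t=\lim_{j\to\infty}(J_{t/j})^j$ \cite{brezis}. If $x$ is bounded, clipping $u$ to $[-1,1]$ increases neither term of the objective. Hence both filters preserve boundedness. The Laplacian is single-valued at signals with distinct entries.

\subsection{Spectral similarity}

\begin{definition}[Spectral similarity \cite{soma}]
Let $\cH$ and $\tH$ have the same nodes and satisfy \eqref{eq:mass} with the same masses. They are \emph{$\epsilon$-similar} if
\[
|\tilde Q(y)-Q(y)|\le\epsilon Q(y)\quad\text{for all }y\in\R^\cV .
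\]
\end{definition}

A tilde marks the objects of $\tH$, and the node labeling is fixed throughout. We put $F\coloneqq\tilde Q-Q$ and $\delta_e\coloneqq\tilde w_e-w_e$. Since $\osc_e(y)^2\le2\sum_{i\in e}y_i^2$, similarity implies
\begin{equation}\label{eq:additive}
|F(y)|\le2\epsilon\normed{y}^2\quad\text{for all }y\in\R^\cV .
\end{equation}

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. For an integer $k\ge1$ and a real $N\ge1$, define
\[
\Lambda_k(N)\coloneqq\Big(1+\frac{\ln N}{k}\Big)^k .
\]
This function increases with $N$ and satisfies
\begin{equation}\label{eq:Lambda}
\begin{gathered}
\Lambda_k(NN')\le\Lambda_k(N)\Lambda_k(N'),\\
1\le\Lambda_k(N)\le\min\{N,\,2^k\sqrt N\}.
\end{gathered}
\end{equation}

\section{Transferability of Hypergraph Diffusion}

Let $u(t)=\Phi_t(x)$ and $v(t)=\tilde\Phi_t(x)$. Then $-2M\dot u\in\partial Q(u)$ and $-2M\dot v\in\partial\tilde Q(v)$. Adding the two subgradient inequalities gives, for almost every $t$,
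\begin{equation}\label{eq:evi}
\frac{d}{dt}\normed{u-v}^2\le F(u)-F(v).
\end{equation}
In the same way, $u=J_t(x)$ and $v=\tilde J_t(x)$ satisfy
\begin{equation}\label{eq:res}
2\normed{u-v}^2\le t\,(F(u)-F(v)).
\end{equation}
Bounding $F(u)$ and $F(v)$ separately by \eqref{eq:additive} gives the square-root estimate. Our first result shows that these two terms largely cancel.

\begin{proposition}\label{prop:modulus}
For $\epsilon$-similar hypergraphs and bounded signals $x$ and $y$,
\begin{equation}\label{eq:holder}
|F(x)-F(y)|\le100\,\epsilon\normed{x-y}^{1/2}.
\end{equation}
If both ranks are at most $r$, where $r\ge3$, then for every integer $N\ge1$,
\begin{equation}\label{eq:loglip}
|F(x)-F(y)|\le C^r\epsilon\Lambda_{r-2}(N)\big(\normed{x-y}+\tfrac1N\big).
\end{equation}
\end{proposition}
\begin{proof}
See Appendices~\ref{app:holder} and~\ref{app:loglip}.
\end{proof}

Let $\cT_r(\epsilon)$ be the supremum of $\normed{\tilde\Phi_t(x)-\Phi_t(x)}$ over all $\epsilon$-similar pairs of rank at most $r$, on any number of nodes, all bounded $x$, and all $t\in[0,1]$. Our main result describes this quantity.

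\begin{theorem}\label{thm:main}
For all $r\ge3$ and $0<\epsilon\le1/2$,
\begin{gather}
c^r\epsilon\,\Lambda_{r-2}(1/\epsilon)\le\cT_r(\epsilon)\le C^r\epsilon\,\Lambda_{r-2}(1/\epsilon),\label{eq:main1}\\
c\min\{2^{r/2}\epsilon,\ \epsilon^{2/3}\}\le\cT_r(\epsilon)\le22\,\epsilon^{2/3}.\label{eq:main2}
\end{gather}
The same bounds hold with $J_t$ in place of $\Phi_t$. The lower bounds hold at $t=1$, with $\tH$ a reweighted subhypergraph of $\cH$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}
As $\epsilon\to0$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item For fixed $r\ge3$, $\cT_r(\epsilon)=\Theta_r(\epsilon\log^{r-2}(1/\epsilon))$.
\item For $r=r(\epsilon)\ge3$, $\cT_r(\epsilon)=\epsilon^{1-o(1)}$ if and only if $r=o(\log(1/\epsilon))$.
\item For $r\ge\frac23\log_2(1/\epsilon)$, $\cT_r(\epsilon)=\Theta(\epsilon^{2/3})$.
\end{enumerate}
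\end{corollary}
\begin{proof}
Parts (i) and (iii) are cases of Theorem~\ref{thm:main}. For (ii), write $r-2=\alpha\ln(1/\epsilon)$. Then $\Lambda_{r-2}(1/\epsilon)=\epsilon^{-\alpha\ln(1+1/\alpha)}$, so \eqref{eq:main1} gives $\epsilon^{1-o(1)}$ when $\alpha\to0$. If $\alpha$ stays away from zero along a sequence, the lower bound in \eqref{eq:main2} exceeds $\epsilon$ by a fixed power of $1/\epsilon$ along it.
\end{proof}

For graphs, $F$ is a quadratic form, so $|F(x)-F(y)|\le4\epsilon\normed{x-y}$ on bounded signals and the error is at most $4\epsilon$. Part (i) therefore identifies rank two as the only rank with a linear rate.

The theorem also says how accurate a sparsifier has to be. Every hypergraph on $n$ nodes has an $\epsilon$-spectral sparsifier with $O(\epsilon^{-2}n\log n\log r)$ hyperedges \cite{lee,jls}. To reproduce the diffusion of all bounded signals within $\eta$, the square-root estimate turns the factor $\epsilon^{-2}$ into $\eta^{-4}$. Theorem~\ref{thm:main} reduces this to $\eta^{-3}$, and to $\eta^{-2}\log^{2r-4}(1/\eta)$ for fixed rank.

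Next we stack the filters into a network.

\begin{corollary}
Consider $L$ layers of the form
\[
x_l^i=\sigma\Big(\sum_{j,s}h_{ls}^{ij}\,\Phi_{t_s}(x_{l-1}^j)\Big),\qquad\sum_{j,s}|h_{ls}^{ij}|\le1,
\]
where $t_s\in[0,1]$ and $\sigma$ is a pointwise $1$-Lipschitz map with $\sigma(0)=0$. For bounded inputs, each output feature differs by at most $L\,\cT_r(\epsilon)$ between $\epsilon$-similar hypergraphs of rank at most $r$. The analogous statement holds for resolvents.
\end{corollary}
\begin{proof}
All features stay bounded. For bounded $x,\tilde x$, nonexpansiveness gives $\normed{\tilde\Phi_t(\tilde x)-\Phi_t(x)}\le\normed{\tilde x-x}+\cT_r(\epsilon)$. Hence each layer increases the largest feature error by at most $\cT_r(\epsilon)$.
\end{proof}

\begin{remark}
For times up to $T\le1/\epsilon$, our proof gives the upper bounds of Theorem~\ref{thm:main} with $\epsilon T$ in place of $\epsilon$. We do not claim that this dependence on large $T$ is optimal.
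\end{remark}

\section{Stability of the Hypergraph Laplacian}

Some architectures apply the Laplacian directly instead of diffusing with it. The number of nodes then takes over the role of $1/\epsilon$. Let $\cS_r(n)$ be the least constant such that
\[
\normed{\tilde\cL(x)-\cL(x)}\le\cS_r(n)\,\epsilon
\]
for all $\epsilon\le1/2$, all $\epsilon$-similar pairs of rank at most $r$ on at most $n$ nodes, and all bounded $x$ with distinct entries.

\begin{theorem}\label{thm:lap}
For all $r\ge3$ and $n\ge6$,
\begin{gather*}
c^r\Lambda_{r-2}(n)\le\cS_r(n)\le C^r\Lambda_{r-2}(n),\\
c\min\{2^{r/2},\sqrt n\}\le\cS_r(n)\le64\sqrt n .
\end{gather*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The bound on the entries of $x$ cannot be replaced by a bound on $\normed{x}$. Take four nodes with masses $(1,1,2\epsilon^{-2},2\epsilon^{-2})$ and an edge $\{3,4\}$ of weight $\epsilon^{-2}$. Add $\{1,2,3\}$ to $\cH$ and $\{1,2,4\}$ to $\tH$, each with weight one, and divide all weights and masses by the total mass. The oscillations on these two hyperedges differ by at most $|y_3-y_4|$, so the pair is $2\epsilon$-similar. At $x=(0,1,-\epsilon,\epsilon)$ we have $\cL(x)_1=0$ and $\tilde\cL(x)_1=-1$. Hence $\normed{\tilde\cL(x)-\cL(x)}\ge\normed{x}/\sqrt5$, however small $\epsilon$ is.

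\section{Transferability via Ordered Search}

All polynomials in this section are real and multilinear. We write $P(z)=\sum_B\hat P(B)\prod_{l\in B}z_l$, and $\one_S$ is the indicator vector of $S$.

\subsection{Upper bounds from polynomials on chains}

The perturbation at node $i$ is described by the polynomial
\begin{equation}\label{eq:link}
p_i(z)\coloneqq\sum_{e\ni i}\delta_e\prod_{l\in e\setminus\{i\}}z_l .
\end{equation}
We will see that similarity controls the vector $(p_i(z))_i$ when all nodes use the \emph{same} Boolean point $z$. In the Laplacian, each node uses its \emph{own} point, the indicator of the nodes below it. These sets are nested, and the following inequality bounds the resulting loss.

\begin{proposition}\label{prop:chain}
Let $I$ and $U$ be finite sets, and let $\normed{\cdot}$ be any weighted $\ell_1$ or $\ell_2$ norm on $\R^I$. Let $P=(P_i)_{i\in I}$ have degree at most $k$, where $k\ge1$, and suppose that $\normed{P(z)}\le1$ on $\{0,1\}^U$. If the sets $S_i\subseteq U$ form a chain under inclusion with at most $N$ distinct members, then
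\[
\normed{(P_i(\one_{S_i}))_{i\in I}}\le C^k\Lambda_k(N).
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:chain}.
\end{proof}

For $k=1$ this is the logarithmic bound on triangular truncation of Kwapie\'n and Pe\l czy\'nski \cite{kp}; see \cite{mishura} for the cut norm. A bound of the form $(C\log N)^k$ for translation-invariant quantum search with $k$ queries is due to Farhi, Goldstone, Gutmann and Sipser \cite{fggs}. Proposition~\ref{prop:chain} applies to all bounded polynomials and gains a factor $k^{-k}$. This gain is what places the rank threshold at $\log(1/\epsilon)$.

It also has a consequence in query complexity. In the decision version of ordered search, the input is a nonzero sorted string of $N=2^j$ bits. The output is the parity of the binary digits of the position, counted from zero, of the first $1$. Bun and Voronova \cite{bv} proved an approximate degree bound of $\Omega(\log N/(\log\log N)^2)$, while binary search gives degree $\log_2N$.

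\begin{corollary}\label{cor:os}
A polynomial that is bounded by $2$ in absolute value on $\{0,1\}^N$, and that approximates ordered search within $1/3$, has degree $\Omega(\log N)$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:chain}.
\end{proof}

\subsection{Lower bounds from search procedures}

Conversely, polynomials that are large along a chain produce hypergraphs that transfer poorly. Let $P=(P_1,\dots,P_N)$ be polynomials in $z_1,\dots,z_N$, and let $S_a=\{1,\dots,a-1\}$. For $a,l\in\{1,\dots,N\}$ put
\[
\omega_a\coloneqq P_a(\one_{S_a}),\quad
\omega'_l\coloneqq\sum_{a\le l}\big(P_a(\one_{S_{l+1}})-P_a(\one_{S_l})\big).
\]
We write $|\cdot|_q$ for the $L^q$ norm of the uniform probability measure on $\{1,\dots,N\}$.

\begin{proposition}\label{prop:embed}
Let $P$ have degree at most $k$, where $k\ge1$. Assume the following for some $A,W>0$ and all $z,z'\in\{0,1\}^N$.
\begin{enumerate}[label=(A\arabic*)]
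\item Size: $|P(z)|_2\le A$.
\item Sensitivity: $|P(z)-P(z')|_1\le A\big(|z-z'|_1^{2/3}+N^{-1/2}\big)$.
\item Weights: all of the following numbers are at most $W$:
\begin{gather*}
N|\omega_a|,\qquad N|\omega'_l|,\qquad\sum_B|\hat P_a(B)|,\\
\frac1N\sum_{a,B}(|B|+2)|\hat P_a(B)|.
\end{gather*}
\end{enumerate}
Then for every $0<\epsilon\le\min\{1/2,A/W\}$ there are $\epsilon$-similar hypergraphs of rank at most $k+2$ on $2N+4$ nodes, and a bounded $x$ with distinct entries, such that each of
\[
\normed{\tilde\cL(x)-\cL(x)},\ \ \normed{\tilde\Phi_1(x)-\Phi_1(x)},\ \ \normed{\tilde J_1(x)-J_1(x)}
\]
is at least $c\,\epsilon|\omega|_2/A$. Moreover, $\tH$ is a reweighted subhypergraph of $\cH$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:embed}.
\end{proof}

We apply this result twice. Binary search gives the exponent $2/3$. Powers of the discrete Hilbert transform, the classical extremizer for triangular truncation \cite{kp}, give the powers of the logarithm.

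\appendix

We use two classical inequalities \cite{be}. If a univariate polynomial $f$ of degree at most $d$ is bounded by $1$ on $[-1,1]$, then $|f'|\le d^2$ there (Markov), and $|f(\zeta)|\le(2|\zeta|+1)^d$ for all $\zeta\in\mathbb C$ (Bernstein). By applying linear functionals, both extend to polynomials with values in a normed space. On $[0,1]$, Markov's constant is $2d^2$.

\subsection{Polynomials on chains}\label{app:chain}

The proof compares numbers through random fingerprints of their prefixes, an idea from communication protocols for the greater-than function that is also used in \cite{bv}. We combine it with polarization and an extrapolation step.

\begin{proof}[Proof of Proposition~\ref{prop:chain}]
Extend the norm to $\mathbb C^I$ by the same formula. It is unchanged when coordinates are multiplied by numbers of modulus one, and it does not increase when coordinates are set to zero.

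\emph{Step 1: complex arguments.} By multilinearity, $\normed{P}\le1$ on $[0,1]^U$. Let $Z=\xi+\mathrm i\eta$ with $\xi,\eta$ real and $|Z_l|\le1$ for all $l$. The polynomial
\[
(s,s')\mapsto P\big(\tfrac12\one+\tfrac s6(\xi-\tfrac12\one)+\tfrac{s'}6\eta\big)
\]
has norm at most $1$ on $[-1,1]^2$ and equals $P(Z)$ at $(6,6\mathrm i)$. Bernstein's inequality in each variable gives
\begin{equation}\label{eq:disc}
\normed{P(Z)}\le13^{2k}.
\end{equation}

\emph{Step 2: comparing one digit per variable.} Let $a(i)$ be the position of $S_i$ among the distinct members of the chain, in increasing order and counted from one. Let $b(l)$ be the number of members that omit $l$. Then $l\in S_i$ if and only if $b(l)<a(i)$. Write these numbers as strings of $k$ digits in base $q=\lfloor N^{1/k}\rfloor+1$, most significant digit first.

Fix disjoint sets $U_1,\dots,U_k\subseteq U$, and define $z^i\in\{0,1\}^U$ as follows. For $l\in U_j$, put $z^i_l=1$ if $a(i)$ and $b(l)$ agree in their first $j-1$ digits and $b_j(l)<a_j(i)$. All other entries are zero. We claim that
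\begin{equation}\label{eq:fixed}
\normed{(P_i(z^i))_i}\le C^k\Lambda_k(N).
\end{equation}

Let $f$ be the indicator of $\{1,\dots,q-1\}$ in $\mathbb Z/2q\mathbb Z$, so that $\one[b_j<a_j]=f(a_j-b_j)$. Expand $f(s)=\sum_{-q<\nu\le q}f_\nu e^{\pi\mathrm i\nu s/q}$. Summing a geometric series gives $|f_0|\le1/2$ and $|f_\nu|\le1/(2|\nu|)$ for $\nu\ne0$. Hence $\lambda\coloneqq\sum_\nu|f_\nu|$ satisfies
\[
1\le\lambda\le2+\ln q\le3\big(1+\tfrac{\ln N}k\big).
\]
Choose $\nu$ with probability $|f_\nu|/\lambda$, and give independent uniform signs $\varsigma$ to the strings of length $j-1$. Put
\begin{align*}
\sigma_j(i)&=\varsigma(a_{<j}(i))\,\frac{f_\nu}{|f_\nu|}\,e^{\pi\mathrm i\nu a_j(i)/q},\\
\tau_j(l)&=\varsigma(b_{<j}(l))\,e^{-\pi\mathrm i\nu b_j(l)/q}.
\end{align*}
These have modulus one, and $z^i_l=\lambda\,\E[\sigma_j(i)\tau_j(l)]$ for $l\in U_j$.

For $d=(d_1,\dots,d_k)$ with $|d|=\sum_jd_j\le k$, let $P^d$ collect the monomials with exactly $d_j$ variables in each $U_j$ and none elsewhere. For $1\le s\le d_j$, take a copy $(\sigma_{js},\tau_{js})$ of $(\sigma_j,\tau_j)$ and a uniform point $\zeta_{js}$ of the unit circle, all independent. Set
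\[
Z_l=\frac1{d_j}\sum_{s=1}^{d_j}\zeta_{js}\tau_{js}(l)\qquad(l\in U_j,\ d_j>0),
\]
and $Z_l=0$ otherwise. Then
\[
\E\Big[P_i(Z)\prod_{j,s}\overline{\zeta_{js}}\,\sigma_{js}(i)\Big]
=\lambda^{-|d|}\prod_j\frac{d_j!}{d_j^{d_j}}\;P_i^d(z^i),
\]
where $0^0=1$. Indeed, averaging over $\zeta$ keeps only the terms of $P_i(Z)$ that use each $\zeta_{js}$ exactly once. Only monomials of $P^d$ have such terms, and each has $\prod_jd_j!$ of them. In each term, different variables use different independent copies, so the expectation factors.

Since $|Z_l|\le1$, inequality \eqref{eq:disc} gives $\normed{(P_i^d(z^i))_i}\le13^{2k}(e\lambda)^k$. There are $\binom{2k}k\le4^k$ choices of $d$, and \eqref{eq:fixed} follows.

\emph{Step 3: choosing the digits.} Declare each nonempty string of at most $k$ digits \emph{open} with probability $\theta$, independently, and \emph{closed} otherwise. Let $U_j$ consist of those $l$ for which the shortest closed prefix of $b(l)$ has length $j$. Let $O_i$ be the event that all $k$ nonempty prefixes of $a(i)$ are open, and put
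\[
R_i(\theta)=\E\big[\one[O_i]\,P_i(z^i)\big].
\]
By \eqref{eq:fixed}, $\normed{R(\theta)}\le C^k\Lambda_k(N)$ for $\theta\in[0,1]$.

On $O_i$, we have $z^i_l=1$ exactly when $l\in S_i$ and the shortest prefix of $b(l)$ that is not a prefix of $a(i)$ is closed. For $B\subseteq S_i$, let $n_i(B)\le|B|$ count the distinct prefixes that arise in this way from $l\in B$. Their states are independent of $O_i$, so
\[
R_i(\theta)=\theta^k\sum_{B\subseteq S_i}\hat P_i(B)(1-\theta)^{n_i(B)}.
\]
Thus $R$ is a polynomial of degree at most $2k$, and its coefficient of $\theta^k$ is $(P_i(\one_{S_i}))_i$. Bernstein's inequality in the variable $2\theta-1$ bounds $\normed{R}$ on the unit circle by $7^{2k}C^k\Lambda_k(N)$. Cauchy's formula gives the same bound for the coefficient.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:os}]
Let $p$ be such a polynomial, of degree $k\ge1$. We first recall a known bound on its gradient \cite{filmus}. From a vertex $z$ of the cube, move at unit speed along all coordinates whose flip increases $p$. Markov's inequality on this segment bounds the sum of the corresponding $|\partial_lp(z)|$ by $4k^2$. The same holds for the other coordinates, so $\sum_l|\partial_lp(z)|\le8k^2$.

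The sorted inputs form a chain, each step of which flips a different bit. At least $N/2$ steps change the output, and each of these changes $p$ by at least $1/3$. Proposition~\ref{prop:chain}, applied to the partial derivatives in the $\ell_1$ norm, gives
\[
N/6\le8k^2C^k\Lambda_k(N)\le8k^2(2C)^k\sqrt N .
\]
Hence $k=\Omega(\log N)$.
\end{proof}

\subsection{The energy difference for arbitrary rank}\label{app:holder}

\begin{proof}[Proof of \eqref{eq:holder}]
For disjoint $A,B\subseteq\cV$, let $\chi(A,B)$ be the sum of $\delta_e$ over the hyperedges that meet both sets. Such two-sided counts were used for sparsification in \cite{soma}. For disjoint $T,A$ and $\alpha>0$,
\[
\osc_e(\alpha\one_T-\one_A)=\alpha\osc_e(\one_T)+\osc_e(\one_A),
\]
and $\osc_e(\one_T)\osc_e(\one_A)$ indicates that $e$ meets both sets. Therefore
\[
2\alpha\chi(T,A)=F(\alpha\one_T-\one_A)-F(\alpha\one_T)-F(\one_A).
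\]
For nonempty $T$, take $\alpha=m(T)^{-1/2}$ and use \eqref{eq:additive} to get
\begin{equation}\label{eq:chi}
|\chi(T,A)|\le4\epsilon\sqrt{m(T)}.
\end{equation}
If $A,B,T$ are disjoint, then
\[
\chi(A,B\cup T)-\chi(A,B)=\chi(T,A\cup B)-\chi(T,B),
\]
because both sides count the hyperedges that meet $A$ and $T$ but not $B$. So adding $T$ to one argument of $\chi$ changes its value by at most $8\epsilon\sqrt{m(T)}$.

For bounded $x$, a computation on each hyperedge gives
\[
F(x)=2\iint_{-1<s<s'<1}\chi(\{x\le s\},\{x>s'\})\,ds\,ds'.
\]
Let $\mu(s)$ be the mass of the symmetric difference of $\{x\le s\}$ and $\{y\le s\}$. Then $\int_{-1}^1\mu=\sum_im_i|x_i-y_i|\le\normed{x-y}$. To pass from the two sets for $x$ to those for $y$, first shrink each set to its intersection with its counterpart, and then enlarge each. These four steps change $\chi$ by at most $16\epsilon(\sqrt{\mu(s)}+\sqrt{\mu(s')})$. Hence, by the Cauchy--Schwarz inequality,
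\[
|F(x)-F(y)|\le64\epsilon\int_{-1}^1\sqrt\mu\le64\sqrt2\,\epsilon\normed{x-y}^{1/2}.\qedhere
\]
\end{proof}

\subsection{The energy difference for bounded rank}\label{app:loglip}

In this subsection both ranks are at most $r$, and $k=r-2\ge1$.

\begin{lemma}\label{lem:link}
The polynomials \eqref{eq:link} satisfy $\normed{p(z)}_*\le32r^2\epsilon$ for all $z\in\{0,1\}^\cV$.
\end{lemma}
\begin{proof}
Let $b\in\R^\cV$ satisfy $b_i\ge1$ and $\normed{b}\le2$. Independently for each $i$, let $Y_i=b_i$ with probability $\theta$, and $Y_i=z_i$ otherwise. Then $\E F(Y)$ is a polynomial in $\theta$ of degree at most $r$. By \eqref{eq:additive}, it is bounded by $8\epsilon$ on $[0,1]$. Its derivative at zero is
\[
D(z,b)=\sum_i\sum_{e\ni i}\delta_e\Big[\Big(b_i-\!\prod_{l\in e\setminus\{i\}}\!z_l\Big)^2-\osc_e(z)^2\Big],
\]
so $|D(z,b)|\le16r^2\epsilon$ by Markov's inequality.

Given $\normed{h}\le1$, take $b=\one+h_+$ and $b'=\one+h_-$, where $h_\pm$ are the positive and negative parts of $h$. Then
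\[
D(z,b)-D(z,b')-D(0,b)+D(0,b')=-2\sum_ih_ip_i(z).
\]
Taking the supremum over $h$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:grad}
Let $y$ and $s$ be bounded signals such that $y$ takes at most $N$ values and $s_i\ne y_l$ whenever $l\ne i$. Let $g_i$ be the $i$-th partial derivative of $F$ at the signal obtained from $y$ by replacing $y_i$ with $s_i$. Then $\normed{g}_*\le C^r\epsilon\Lambda_k(N)$.
\end{lemma}
\begin{proof}
We have $g=2(g^+-g^-)$, where
\[
g_i^+=\sum_{e\ni i}\delta_e\Big(s_i-\min_{e\setminus\{i\}}y\Big)\one\Big[\max_{e\setminus\{i\}}y<s_i\Big]
\]
and $g^-$ is the same expression for $(-y,-s)$. Equivalently,
\begin{equation}\label{eq:gplus}
g_i^+=\int_{-1}^{s_i}\big[p_i(\one_{\{y<s_i\}})-p_i(\one_{\{\tau<y<s_i\}})\big]\,d\tau .
\end{equation}
Fix $\tau$ and let $U=\{y>\tau\}$. For $z\in\{0,1\}^U$, define
\[
P_i(z)=\one[\tau<s_i]\,\big(p_i(z,\one)-p_i(z,0)\big),
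\]
where the second argument fills the coordinates outside $U$. Monomials of $p_i$ supported in $U$ cancel, and every other monomial loses a variable. Hence $P$ has degree at most $r-2=k$. By Lemma~\ref{lem:link}, $\normed{P(z)}_*\le64r^2\epsilon$.

The integrand of \eqref{eq:gplus}, extended by zero to $\tau\ge s_i$, equals $P_i(\one_{S_i})$ with $S_i=\{\tau<y<s_i\}$. These sets form a chain with at most $N+1$ members. Apply Proposition~\ref{prop:chain}, integrate over $\tau\in[-1,1]$, and use \eqref{eq:Lambda}. The same argument bounds $g^-$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:loglip}]
Round each entry of a bounded $x$, independently and without bias, to one of the adjacent points of the grid $\{-1+2j/N:0\le j\le N\}$. Call the result $X$ and put $F_N(x)=\E F(X)$. The function $F_N$ is continuous, is multilinear on each grid cell, and agrees with $F$ on the grid.

Inside the cell with lower corner $\ell$,
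\[
\nabla F_N(x)=\E\int_0^1g\big(X,\ \ell+\tfrac{2\theta}N\one\big)\,d\theta,
\]
where $g(y,s)$ is the vector in Lemma~\ref{lem:grad}. That lemma applies because $X$ takes at most $N+1$ values and, for $0<\theta<1$, no entry of the second argument is a grid value. So $F_N$ is Lipschitz for $\normed{\cdot}$ with constant $K_N=C^r\epsilon\Lambda_k(N)$.

Since $X$ also lies on the grid for $2N$,
\[
|F_N(x)-F_{2N}(x)|=|\E F_{2N}(X)-F_{2N}(x)|\le\frac{2K_{2N}}N .
\]
Moreover, $F_{2^jN}\to F$ as $j\to\infty$. By \eqref{eq:Lambda},
\[
|F(x)-F_N(x)|\le\sum_{j\ge0}\frac{2K_{2^{j+1}N}}{2^jN}\le\frac{10\cdot2^kK_N}N .
\]
Use this estimate at $x$ and at $y$, together with the Lipschitz bound for $F_N$.
\end{proof}

\subsection{Hypergraphs from search procedures}\label{app:embed}

\begin{proof}[Proof of Proposition~\ref{prop:embed}]
Put $\theta=1/1440$ and $\gamma=\theta\epsilon/A$, so that $\gamma W\le\theta$.

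\emph{Step 1: construction.} The nodes and the signal $x$ are as follows:
\begin{itemize}
\item $N$ \emph{pivots}, where pivot $a$ has value $(2a-1)/(4N)$;
\item $N$ \emph{markers}, where marker $l$ has value $2l/(4N)$;
\item two \emph{anchors} $b$ and $b'$, with values $-1/2$ and $0$;
\item two \emph{poles} $\top$ and $\bot$, with values $1$ and $-1$.
\end{itemize}
Nodes other than the poles are called \emph{inner}. We identify the variable $z_l$ with marker $l$, so $S_a$ is the set of markers below pivot $a$.

For each pivot $a$ and each set $B$ of markers, put
\[
\delta_{\{b,a\}\cup B}=\frac\gamma N\hat P_a(B),\qquad
\delta_{\{b',a\}\cup B}=-\frac\gamma N\hat P_a(B).
\]
These hyperedges get weight $|\delta_e|$ in $\cH$ and $|\delta_e|+\delta_e$ in $\tH$. All other hyperedges will have equal weights in the two hypergraphs.

Let $d_v^0=\sum_{e\ni v}|\delta_e|$. Give each pivot and marker the mass $m_v=1/N+20d_v^0$, and each anchor the mass $m_v=1+20d_v^0$. By (A3), each pivot has mass at most $2/N$, and the total inner mass is at most $4+40\theta\le5$.

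For each inner $v$, add the hyperedge $\{v,\top,\bot\}$ with weight $m_v/10$. It contributes nothing to $\partial_vQ(x)$. Next let
\[
\beta_v=\tfrac12m_vx_v-\tfrac12\,\partial_v\sum_e|\delta_e|\osc_e(x)^2 .
\]
Inner values lie in $[-1/2,1/2]$, so $|\beta_v|\le m_v/4+d_v^0\le0.3\,m_v$. If $\beta_v\ge0$, add the edge $\{v,\bot\}$ with weight $\beta_v/(1+x_v)$. Otherwise add $\{v,\top\}$ with weight $|\beta_v|/(1-x_v)$. This weight is at most $0.6\,m_v$. Hence $v$ has degree at most $0.8\,m_v$ in both hypergraphs, and $\cL(x)_v=x_v/2$.

Give each pole $v$ the mass $m_v=2\sum_{e\ni v}w_e\osc_e(x)$, which makes $\cL(x)_v=x_v/2$ there as well. The oscillations in this sum lie in $[1/2,2]$, so $d_v\le m_v\le4d_v\le14$. Thus
\begin{equation}\label{eq:eigen}
\cL(x)=x/2,
\end{equation}
and the total mass is at most $33$. Dividing all weights and masses by the total mass gives \eqref{eq:mass}, and changes neither the Laplacians nor the similarity. Below, $m_v$, $Q$ and $F$ refer to the values before this division, while $\normed{\cdot}$ is the normalized norm.

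\emph{Step 2: similarity.} Let $y\in\R^\cV$. By translation, assume that $y_\top=0$, and put $Y^2=\sum_{v\text{ inner}}m_vy_v^2$. The hyperedges $\{v,\top,\bot\}$ give $Q(y)\ge Y^2/10$. Also $F(y)=\gamma(\Psi(y_b)-\Psi(y_{b'}))$, where
\[
\Psi(s)=\frac1N\sum_{a,B}\hat P_a(B)\osc\big(s,y_a,(y_l)_{l\in B}\big)^2
\]
and $\osc$ of a list is its maximum minus its minimum.

Fix $s$ different from all entries of $y$. Let $z$ indicate the markers with $y_l<s$, and let $z^\tau$ indicate those with $s-\tau<y_l<s$. As in \eqref{eq:gplus}, $\Psi'(s)=2(\Psi^+-\Psi^-)$, where
\[
\Psi^+=\frac1N\sum_{a:\,y_a<s}\int_0^\infty\!\big(P_a(z)-\one[y_a>s-\tau]P_a(z^\tau)\big)d\tau
\]
and $\Psi^-$ is the same expression for $(-y,-s)$. Therefore
\[
|\Psi^+|\le\frac1N\sum_a|y_a-s||P_a(z)|+\int_0^\infty\!|P(z)-P(z^\tau)|_1\,d\tau .
\]
Let $R^2=\frac1N\sum_v(y_v-s)^2$, summed over pivots and markers. The first term is at most $AR$ by (A1). For the second, $|z-z^\tau|_1\le\min\{1,R^2/\tau^2\}$, and $z^\tau=z$ once $\tau>\sqrt NR$. By (A2), that term is at most
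\[
A\int_0^\infty\min\{1,R/\tau\}^{4/3}\,d\tau+AR=5AR .
\]
Hence $|\Psi'(s)|\le24AR$. For $s$ between $y_b$ and $y_{b'}$ we have $|s|\le Y$, so $R\le Y+\sqrt2|s|\le3Y$. Since $|y_b-y_{b'}|\le2Y$,
\[
|F(y)|\le144\gamma AY^2\le\epsilon Q(y).
\]

\emph{Step 3: the Laplacians.} Let $g=\tilde\cL(x)-\cL(x)$. In each perturbed hyperedge the lowest node is the anchor. The highest node is pivot $a$ when $B\subseteq S_a$, and it is marker $l$ when $a\le l=\max B$. It follows that
\[
g_a=\frac{\gamma\omega_a}{2Nm_a}\ \text{ at pivots},\qquad
g_l=\frac{\gamma\omega'_l}{2Nm_l}\ \text{ at markers}.
\]
At an anchor, $|g_v|\le\frac\gamma N(\sum_a|\omega_a|+\sum_l|\omega'_l|)$, and $g$ vanishes at the poles. Using (A3), $m_a\le2/N$, and the bound on the total mass, we obtain
\begin{equation}\label{eq:g}
\normed{g}_\infty\le\frac{2\theta}N,\qquad
\normed{g}^2\ge\frac{\gamma^2|\omega|_2^2}{264}.
\end{equation}
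This proves the claim about the Laplacians.

\emph{Step 4: the filters.} On the open cone of signals ordered like $x$, the two Laplacians are linear. Let $\tilde L$ be the matrix of $\tilde\cL$ there. It is $M^{-1}$ times the Laplacian of a graph whose degrees are at most the masses. So $\tilde L$ is self-adjoint for $\normed{\cdot}$ with spectrum in $[0,2]$, and the matrices $e^{-t\tilde L}$ and $(I+\tilde L)^{-1}$ are stochastic.

By \eqref{eq:eigen}, $\Phi_t(x)=e^{-t/2}x$ and $J_1(x)=\frac23x$. Since $\tilde Lx=x/2+g$,
\begin{align*}
e^{-t\tilde L}x&=e^{-t/2}x-\int_0^te^{-(t-\tau)\tilde L}e^{-\tau/2}g\,d\tau,\\
(I+\tilde L)^{-1}x&=\tfrac23x-\tfrac23(I+\tilde L)^{-1}g .
\end{align*}
For $t\le1$, both correction terms have entries of size at most $2\theta/N$. The entries of the leading terms are at least $e^{-1/2}/(4N)$ apart. Hence both vectors stay in the cone, and by uniqueness they equal $\tilde\Phi_t(x)$ and $\tilde J_1(x)$. The spectral theorem now gives
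\begin{align*}
\normed{\tilde\Phi_1(x)-\Phi_1(x)}&\ge e^{-2}\normed{g},\\
\normed{\tilde J_1(x)-J_1(x)}&\ge\tfrac29\normed{g},
\end{align*}
and \eqref{eq:g} completes the proof.
\end{proof}

\subsection{Transferability and stability bounds}\label{app:main}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:lap}]
Put $k=r-2$.

\emph{Upper bounds for the filters.} Let $\rho$ be the supremum of the distance between the two outputs over $0\le t\le T$, and let $\eta=\epsilon T\le1$. Integrate \eqref{eq:evi}, or use \eqref{eq:res}, and apply \eqref{eq:holder}. This gives $\rho^2\le100\eta\rho^{1/2}$, so $\rho\le22\eta^{2/3}$.

Applying \eqref{eq:loglip} instead, with $N=\lceil1/\eta\rceil$, gives $\rho^2\le K(\rho+1/N)$. Here $K=C^r\eta\Lambda_k(N)$, and $K\ge1/N$ because we may assume $C\ge1$. Thus $\rho\le2K$. Finally, $\Lambda_k(N)\le2\Lambda_k(1/\eta)$. Theorem~\ref{thm:main} is the case $T=1$.

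\emph{Upper bounds for the Laplacian.} We have $\normed{\tilde\cL(x)-\cL(x)}=\frac12\normed{\nabla F(x)}_*$. Lemma~\ref{lem:grad} with $y=s=x$ gives $\cS_r(n)\le C^r\Lambda_k(n)$. Next,
\[
p_i(\one_S)=\chi(\{i\},\cV\setminus\{i\})-\chi(\{i\},\cV\setminus(S\cup\{i\})),
\]
so $|p_i(\one_S)|\le8\epsilon\sqrt{m_i}$ by \eqref{eq:chi}. Then \eqref{eq:gplus} gives $|\partial_iF(x)|\le128\epsilon\sqrt{m_i}$, and hence $\cS_r(n)\le64\sqrt n$.

\emph{Lower bounds from binary search.} Let $N=2^j$ with $0\le j\le k$. Binary search is a complete decision tree of depth $j$ that outputs $a$ on input $\one_{S_a}$. Let $P_a(z)$ be the product of the literals $z_l$ or $1-z_l$ along the path to leaf $a$.

For each Boolean $z$, exactly one $P_a(z)$ equals $1$ and the others vanish. So (A1) and (A2) hold with $A=2N^{-1/2}$. Also $\omega_a=1$ and $|\omega'_l|\le1$. A path with $i$ negative literals has $\sum_B|\hat P_a(B)|=2^i\le N$, and the average of this quantity over the leaves is $(3/2)^j$. Since $(j+2)(3/2)^j\le3N$, (A3) holds with $W=3N$.

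Proposition~\ref{prop:embed} therefore gives errors of at least $c\epsilon\sqrt N$ whenever $\epsilon\le\min\{\frac12,\frac23N^{-3/2}\}$. The largest admissible $j$ gives the lower bound in \eqref{eq:main2}; note that $j=0$ is always admissible. The largest $j\le k$ with $2N+4\le n$, with $\epsilon$ small, gives $\cS_r(n)\ge c\min\{2^{r/2},\sqrt n\}$. In particular,
\begin{equation}\label{eq:trivial}
\cT_r(\epsilon)\ge c\epsilon,\qquad\cS_r(n)\ge c .
\end{equation}

\emph{Lower bounds from the Hilbert transform.} For $z\in\R^N$, let
\[
(Hz)_a=\sum_{l\ne a}\frac{z_l}{a-l}.
\]
For $1<q<\infty$, convolution with this kernel has norm $\pi\cot(\pi/(2q^*))$ on $\ell^q(\mathbb Z)$, where $q^*=\max\{q,q/(q-1)\}$ \cite{bk}. Hence $|Hz|_q\le2q^*|z|_q$.

Let $P_a$ be the multilinear polynomial that agrees with $(Hz)_a^k$ on $\{0,1\}^N$, and put $A=(6k)^k$. Then $|P(z)|_2=|Hz|_{2k}^k\le(4k)^k$, which gives (A1). Factor the difference of the $k$-th powers, and apply H\"older's inequality with exponent $3/2$ on $H(z-z')$ and $3k$ on the other factors. This yields
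\[
|P(z)-P(z')|_1\le k(6k)^{k-1}\cdot6\,|z-z'|_{3/2}=A|z-z'|_1^{2/3},
\]
which gives (A2). By \eqref{eq:Lambda},
\[
\sum_B|\hat P_a(B)|\le(2+2\ln N)^k\le(2k)^kN .
\]
Each $\omega_a$ and $\omega'_l$ is a sum of coefficients $\hat P_{a'}(B)$ over distinct pairs $(a',B)$, and $k+2\le3^k$. So (A3) holds with $W=AN^3$.

Finally, $\omega_a=(\sum_{i<a}1/i)^k\ge(\ln a)^k$, and at least half of the indices satisfy $a\ge\sqrt N$. Proposition~\ref{prop:embed} gives errors of at least
\[
c\,\epsilon\Big(\frac{\ln N}{12k}\Big)^k\qquad\text{whenever }\epsilon\le\min\{\tfrac12,N^{-3}\}.
\]
Since $\Lambda_k(N)\le2^k\max\{1,(\ln N/k)^k\}$, the better of this example and the one behind \eqref{eq:trivial} has error at least $c^r\epsilon\Lambda_k(N)$.

For \eqref{eq:main1}, take $N=\lfloor\epsilon^{-1/3}\rfloor$. Then $\ln(1/\epsilon)\le3\ln(2N)$, so $\Lambda_k(1/\epsilon)\le4^k\Lambda_k(N)$. For Theorem~\ref{thm:lap}, take $\epsilon$ small and $N=\lfloor(n-4)/2\rfloor\ge n/7$, so that $\Lambda_k(n)\le7\Lambda_k(N)$.
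\end{proof}

\end{document}
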